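# Does secure aggregation hide local models in federated least squares?

Claude

*Autonomous unpublished manuscript*

## Abstract

A *local model reconstruction attack* recovers the model that a client of federated learning would have trained alone. Existing attacks read the client's own updates, and secure aggregation is regarded as the defense. We study an adversary who sees only the global models and is never told who participates. We consider full-batch FedAvg for least squares, with independent client sampling, polynomially conditioned data and Gaussian label noise. With $n$ clients, $d$ features and $k$ participants per round on average, the number of rounds needed to recover the unordered list of all local models is

$$n^{\Theta(1+\log k/\log d)}.$$

This holds for uniform sampling with $2\le k\le n/2$, for $\mathrm{poly}(d)\le n\le e^{\sqrt d}$, and with Gaussian noise on the aggregate that may be exponentially small. The attack runs in time polynomial in the number of rounds. In this setting, secure aggregation therefore gives superpolynomial protection exactly when $k$ is superpolynomial in $d$. For randomly tilted smooth losses with a strongly convex average, a variant recovers every client's gradient at the optimum, up to sign, from federated SGD.

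## 1 Introduction

In federated learning (FL) [1], clients exchange model updates in place of data. Xu and Neglia [2] showed that these updates expose a client's *local model*: for full-batch least squares, $d+1$ exchanges in general position determine it. Later work treated stochastic gradients and used the reconstructed model to strengthen attribute inference and sample reconstruction [3, 4]. These attacks need the victim's individual messages, and all three papers name secure aggregation [5] as a defense.

Attacks on secure aggregation rely on additional leverage. Some know who participates in each round [6, 7]. Gradient disaggregation [8], the closest to our setting, reconstructs the participation pattern, but it freezes the global model, uses participation counts from a side channel, and solves an integer program. Others use a malicious server [9], the first layer of a neural network [10], or the topology of a decentralized system [11]. On the defensive side, the information bounds of [12] grow linearly with the number of rounds. These works leave open whether secure aggregation protects local models when the server is honest and the sample of clients is secret.

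We answer this question for least squares with independent sampling and Gaussian label noise. Our adversary only reads the published global models.

First, we give an attack that recovers all local models (Sec. 3.1). It does not know the features, the local learning rates, the numbers of local steps or the individual participation probabilities. It needs either some noise on the aggregate or somewhat more clients than features. Second, we prove a lower bound that matches the attack up to a constant factor in the exponent, in the range stated in the abstract (Sec. 3.2). It holds for every admissible choice of features, so it is also a privacy guarantee. Third, we disaggregate gradients for randomly tilted smooth losses with a strongly convex average, without freezing the model or using side information (Sec. 3.3).

The attack returns one model per client but does not attach names to them. The constants in our exponents are large, and we do not claim that the attack fits within a typical training run.

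If the global model were frozen, the problem would be an instance of independent component analysis, closely related to the hidden subset sum problem [13]. We borrow from that literature the use of higher cumulants [14, 15], simultaneous diagonalization [16], and smoothed analysis of tensor powers [15, 17, 18]. Anderson et al. [15] also showed that such problems can be easy in high dimension and hard in low dimension. Here the hidden vectors change at every round along a single trajectory, and the targets are the zeros of the hidden update maps. We also need the dependence on $k$ from both sides, with tensors of growing order.

## 2 Motivation

Client $c\in\{1,\dots,n\}$ holds a design matrix $\mathbf X_c\in\mathbb R^{m_c\times d}$ of rank $d\ge2$ and labels $\mathbf y_c$. Its local model $\theta_c^*$ minimizes $|\mathbf X_c\theta-\mathbf y_c|^2/m_c$. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm. As shown in [2], $E_c$ full-batch steps of size $\eta_c$ move $\theta$ to $\theta-\Delta_c(\theta)$, where

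$$\Delta_c(\theta)=W_c(\theta-\theta_c^*),\qquad W_c=I-\Big(I-\tfrac{2\eta_c}{m_c}\mathbf X_c^T\mathbf X_c\Big)^{E_c}.\tag{1}$$

The global model mixes all clients, whereas $\theta_c^*$ describes one of them. Algo. 1 combines the usual measures against isolating a client: secure aggregation, secret independent sampling and, optionally, Gaussian noise [5, 19].

---

**Algorithm 1** FedAvg with secret sampling and secure aggregation

For $t=0,1,\dots$, with fresh independent randomness:

1. Client $c$ participates ($\xi_{tc}=1$) with probability $p_c$, and otherwise $\xi_{tc}=0$.
2. The protocol computes $Y_t=\sum_c\xi_{tc}\Delta_c(\theta_t)+\sigma z_t$, with $z_t\sim N(0,I)$.
3. The server publishes $\theta_{t+1}=\theta_t-Y_t/k$, where $k=\sum_cp_c$.

---

Let $s=s(n,d)$ be the least positive integer such that

$$\binom{s+(d-1)/2}{s}=\prod_{i=1}^s\Big(1+\frac{d-1}{2i}\Big)\ge200\,dn^2.\tag{2}$$

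The product is at most $\min\{d^s,(s+1)^d\}$ and at least $((d-1)/2s)^s$. Hence $n\le d^s$, and $s=O(1+\log n/\log d)$ when $n\le e^{\sqrt d}$.

One parameter $B\ge\max\{d,s\}$ bounds all scales.

- **(A1)** The matrices $W_c$ are fixed, with $B^{-1}I\preceq W_c\preceq I$. The initial model is fixed, $|\theta_0|\le B$, and $0\le\sigma\le B$.
- **(A2)** The $\theta_c^*$ are independent Gaussian vectors, with means of norm at most $B$ and covariances between $B^{-2}I$ and $B^2I$.
- **(A3)** $k\ge2$, and $p_c(1-p_c)\ge1/(Bn)$ for every $c$.

Assumption (A2) describes arbitrary labels perturbed by Gaussian noise: label noise of variance $\tau^2$ gives $\theta_c^*$ the covariance $\tau^2(\mathbf X_c^T\mathbf X_c)^{-1}$. The features need not be random or differ between clients.

## 3 Local model reconstruction from the global models

Constants in $O(\cdot)$ are absolute. Put $v_c=\Delta_c(0)=-W_c\theta_c^*$ and $\rho=B^{-2}$. By (A1) and (A2) we may write

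$$v_c=\bar v_c+\rho g_c,\tag{3}$$

where the $\bar v_c$ and $g_c$ are independent Gaussian vectors and $g_c\sim N(0,I)$.

We use two elementary estimates. First, a sum $N$ of independent Bernoulli variables satisfies $(\mathbb EN^q)^{1/q}=O(\mathbb EN+q)$. Second, conditionally on the data,

$$(\mathbb E|\theta_t|^2)^{1/2}\le4B\big(2\max_c|v_c|+B^2\big).\tag{4}$$

To see (4), let $A=k^{-1}\sum_c\xi_{tc}W_c$ and $\bar A=\mathbb EA$. Then

$$\mathbb E(I-A)^2\preceq(I-\bar A)^2+\bar A/k\preceq(1-\tfrac1{2B})I.$$

Each round thus multiplies the $L^2$ norm of $\theta_t$ by at most $1-1/(4B)$ and adds at most $2\max_c|v_c|+B^2$.

### 3.1 Reconstruction for linear least squares regression

Let $\kappa_i(p)$ be the $i$-th cumulant of a Bernoulli($p$) variable. Cumulants add over independent summands, and Gaussian cumulants vanish beyond order two. For $i\ge3$, the $i$-th cumulant tensor of $Y_t$, given the data and $\theta_t=\theta$, is therefore

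$$K_i(\theta)=\sum_c\kappa_i(p_c)\,\Delta_c(\theta)^{\otimes i}.\tag{5}$$

This is a polynomial in $\theta$, so it can be learned while the model moves. Algo. 2 learns it, and then tests it against polynomials that vanish to second order on all clients but one. We identify a tensor $q$ of order $l$ with the form $q(x)=\langle q,x^{\otimes l}\rangle$.

---

**Algorithm 2** Reconstruction of all local models

*Input:* $\theta_0,\dots,\theta_{T+1}$ and $n,k,B$. Set $m=4s$, $j=2m+1$ and $J=2j-1$. Let $R$ be a sufficiently large fixed power of $B$.

1. Compute $Y_t=k(\theta_t-\theta_{t+1})$. Keep the rounds $1\le t\le T$ with $|\theta_{t-1}|\le R$. By least squares, regress each monomial of $Y_t$ of degree at most $J$ on the monomials of $\theta_t$ of degree at most $J$.
2. Convert the fitted moments into cumulants $\hat K_i(\theta)$, for $j\le i\le J$.
3. Draw standard Gaussian tensors $G_i$ of order $i-j$. Contract $\hat K_i(\theta)$ with $G_i$ to obtain a tensor $\hat Z_i(\theta)$ of order $j$.
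4. Draw $a,b\sim N(0,I)$. Contract $\sum_i\hat Z_i(0)$ with each, obtaining $d^m\times d^m$ matrices $\hat M_a,\hat M_b$. Replace $\hat M_b$ by its best rank-$n$ approximation. Compute unit eigenvectors of $\hat M_b^+\hat M_a$ for its $n$ eigenvalues of largest modulus.
5. For each such eigenvector $\hat q$, put $\hat F_i(\theta)=\hat Z_i(\theta)[\hat q,\hat q,\cdot]\in\mathbb R^d$. Return the minimizer of $\sum_{i=j}^J|D\hat F_i(0)\,\theta+i\hat F_i(0)|^2$.

---

**Theorem 1.** *There is an absolute constant $C$ with the following property. Assume (A1)–(A3), and that either $\sigma\ge1/B$ or $n\ge Csd\log B$. Let $0<\varepsilon\le1$ and*

$$T\ge(Bk)^{Cs}/\varepsilon^2.$$

*With probability at least $0.9$ over the data, the training and the attack, the outputs of Algo. 2 can be ordered so that $|\hat\theta_c-\theta_c^*|\le\varepsilon$ for every client $c$. The attack uses $\mathrm{poly}(T)$ arithmetic operations.*

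*Proof.* Put $\Gamma=(Bk)^s$, and call a quantity *moderate* if it is at most $\Gamma^{O(1)}$. The numbers $n$, $d^J$ and $J^J$ are moderate. So are all matrix dimensions, which gives the running time. The lemmas used below are proved in Appendix A.

*Step 1: the data.* With probability $0.995$, all $|v_c|$ and $|\bar v_c|$ are at most $B^{O(1)}$. Apply Lemma 5 to each $v_c$, conditionally on $\bar v_c$ and the other clients, and square the resulting form. Except with further probability $1/80$, we obtain:

> **(I)** For every $c$, we have $B^{-O(1)}\le|v_c|\le B^{O(1)}$, and some form of degree $m$ with moderate coefficients equals $1$ at $v_c$ and $0$ at every other $v_{c'}$.

Fix data satisfying (I) and the conclusion of Lemma 7. The latter fails with probability at most $0.01$.

*Step 2: the cumulants.* Let $\psi(\theta)$ list the monomials of degree at most $J$, and let $\chi_t=\mathbf 1\{|\theta_{t-1}|\le R\}$. By (4) and Markov's inequality, $\sum_t\chi_t\ge T/2$ with probability $0.99$. The Bernoulli moment bound shows that $\chi_t$ times any monomial of degree $O(s)$ in $(\theta_t,Y_t)$ has a moderate second moment.

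Consider the Gram matrix $T^{-1}\sum_t\chi_t\psi(\theta_t)\psi(\theta_t)^T$. Replace each summand by its conditional expectation given $\theta_0,\dots,\theta_{t-1}$. By Lemma 7, the result is at least $\Gamma^{-O(1)}I$ when half the rounds are kept. The replacement error is an average of martingale differences, so its $L^2$ norm is at most $\Gamma^{O(1)}/\sqrt T$.

For a monomial $Y_t^\alpha$ of degree at most $J$, (1) gives $\mathbb E[Y_t^\alpha\mid\theta_0,\dots,\theta_t]=\beta_\alpha\cdot\psi(\theta_t)$ for a fixed vector $\beta_\alpha$. Thus

$$T^{-1}\sum_t\chi_t\psi(\theta_t)\big(Y_t^\alpha-\beta_\alpha\cdot\psi(\theta_t)\big)$$

is also an average of martingale differences, and obeys the same bound. By Chebyshev's inequality, with total probability $0.97$, every $\beta_\alpha$ is estimated within $\Gamma^{O(1)}/\sqrt T$.

A cumulant of order $i$ is a sum, over set partitions, of products of moments whose orders add up to $i$. The absolute values of the coefficients sum to at most $i^{2i}$. At $\theta=0$, a moment of order $l$ and its first derivatives are at most $(Bk)^{O(l)}$. Hence all $K_i(0)$ and $DK_i(0)$ are estimated within

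$$\delta=\Gamma^{O(1)}/\sqrt T.$$

*Step 3: separating the clients.* This step uses only (I), (A3) and the estimates of $K_i(0)$. Symbols without hats denote quantities computed from exact cumulants.

Let $\Phi$ have columns $v_c^{\otimes m}$. By (I), it has a left inverse of moderate norm, so $\|\Phi\|$ and $\|\Phi^+\|$ are moderate. By (5),

$$M_a=\Phi\,\mathrm{diag}(w_c\,a\cdot v_c)\,\Phi^T,\qquad w_c=\sum_{i=j}^J\kappa_i(p_c)G_i(v_c),$$

and likewise for $M_b$. Therefore

$$M_b^+M_a=(\Phi^+)^T\mathrm{diag}(\lambda_c)\,\Phi^T,\qquad\lambda_c=\frac{a\cdot v_c}{b\cdot v_c}.$$

The columns of $(\Phi^+)^T$, together with an orthonormal basis of $\ker\Phi^T$, form an eigenbasis with moderate condition number.

By Lemma 6 and (A3), each $w_c$ is a centered Gaussian with standard deviation at least $\Gamma^{-O(1)}$. The same holds for $a\cdot v_c$ and $b\cdot v_c$. Given $b$, the gap $\lambda_c-\lambda_{c'}$ is a centered Gaussian with standard deviation at least $\mathrm{dist}(v_c,\mathbb Rv_{c'})/|b\cdot v_c|$. This distance is at least $\Gamma^{-O(1)}$, because the form in (I) vanishes on $\mathbb Rv_{c'}$ and has a moderate Lipschitz constant on the ball of radius $|v_c|$.

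A union bound gives, with probability $0.97$, that $a$, $b$ and the $G_i$ have moderate norms, and that all of $|w_c|$, $|b\cdot v_c|$, $|\lambda_c|$ and $|\lambda_c-\lambda_{c'}|$ are at least $\Gamma^{-O(1)}$.

We use two perturbation bounds from [20]. Matrices of equal rank satisfy $\|A^+-A'^+\|\le3\|A^+\|\|A'^+\|\|A-A'\|$. For diagonal $D$, each eigenvalue of $XDX^{-1}+E$ is within $\|X\|\|X^{-1}\|\|E\|$ of a diagonal entry of $D$.

The first bound puts $\hat M_b^+\hat M_a$ within $\Gamma^{O(1)}\delta$ of $M_b^+M_a$. For large $C$, the second bound and continuity place exactly one eigenvalue, necessarily real, near each $\lambda_c$, and all others near zero. The corresponding unit eigenvector satisfies $|(M_b^+M_a-\lambda_cI)\hat q|\le\Gamma^{O(1)}\delta$. Expanding it in the eigenbasis shows that it is within $\Gamma^{O(1)}\delta$ of $\pm q_c$, where $q_c$ is the normalized $c$-th column of $(\Phi^+)^T$. Moreover,

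$$q_c(v_{c'})=0\quad(c'\ne c),\qquad\max_i|\kappa_i(p_c)G_i(v_c)|\,q_c(v_c)^2\ge\Gamma^{-O(1)}.\tag{6}$$

*Step 4: the local model.* Fix $c$ and let $u_i=G_iq_c^2$, a form of degree $i-1$. Then

$$F_i(\theta)=\sum_{c'}\kappa_i(p_{c'})\,u_i(\Delta_{c'}(\theta))\,\Delta_{c'}(\theta).$$

Both $u_i$ and $\nabla u_i$ vanish at $v_{c'}$ for $c'\ne c$. With $\alpha_i=\kappa_i(p_c)u_i(v_c)$ and $\zeta_i=\kappa_i(p_c)\nabla u_i(v_c)$, we get

$$F_i(0)=\alpha_iv_c,\qquad DF_i(0)=(\alpha_iI+v_c\zeta_i^T)W_c.\tag{7}$$

Euler's identity gives $\zeta_i\cdot v_c=(i-1)\alpha_i$. Since $W_c\theta_c^*=-v_c$,

$$DF_i(0)\,\theta_c^*+iF_i(0)=0\qquad(j\le i\le J).\tag{8}$$

By (6), some $|\alpha_i|$ is at least $\Gamma^{-O(1)}$. For this $i$, the inverse

$$DF_i(0)^{-1}=\alpha_i^{-1}W_c^{-1}\Big(I-\frac{v_c\zeta_i^T}{i\alpha_i}\Big)$$

has moderate norm. So (8) is a consistent system whose least singular value is at least $\Gamma^{-O(1)}$, and its coefficients are known within $\Gamma^{O(1)}\delta$. Line 5 returns $\theta_c^*$ within $\Gamma^{O(1)}\delta$, which is at most $\varepsilon$ for large $C$. The failure probabilities sum to less than $0.1$. $\square$

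### 3.2 A matching lower bound

The next result shows that large cohorts do protect the clients for a long time. The noise may be as small as $e^{-B}$ and stands in for finite precision. The proof combines moment matching, as used for sums of indicators in [21], with a soft-covering argument in the style of [22].

**Theorem 2.** *There is an absolute constant $C$ with the following property. Assume (A1)–(A3), with $p_c=k/n\le1/2$, $\sigma\ge e^{-B}$, $d\ge C$ and $B^C\le n\le e^{\sqrt d}$. Suppose that either*

1. *$T\le n/B^7$, or*
2. *$k\ge B^C$ and $T\le n^{\log k/(1200\log d)}$.*

*Then the transcript $\Pi=(\theta_0,\dots,\theta_T)$ satisfies*

$$\frac1n\sum_c\mathrm{TV}\big(\mathrm{Law}(\theta_c^*,\Pi),\ \mathrm{Law}(\theta_c^*)\otimes\mathrm{Law}(\Pi)\big)\le\frac1{2d}.\tag{9}$$

*Consequently, for any list of $n$ candidates computed from $\Pi$, the expected fraction of local models within distance $1/B$ of the list is at most $1/d$. This holds even for an unbounded adversary who knows every $W_c$ and the law of every $\theta_c^*$.*

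*Proof.* By (A2), a fixed ball of radius $1/B$ contains $\theta_c^*$ with probability at most $2^{-d/2}$. Since $n2^{-d/2}\le1/(2d)$, the claim about lists follows from (9). In (9) we may replace $\theta_c^*$ by $v_c$.

*Case 1.* Averaging (4) over the data gives $\mathbb E|Y_t|^2\le(Bn)^{O(1)}$. Independence of the clients and the Gaussian maximum-entropy bound give

$$\sum_cI(v_c;\Pi)\le I(v_1,\dots,v_n;\Pi)\le\sum_{t<T}\frac d2\log\frac{\mathbb E|Y_t|^2}{d\sigma^2}=O(TB^2).$$

Pinsker's and Jensen's inequalities yield (9).

*Case 2.* For large $C$, every fixed power of $B$ below is at most $k^{0.001}$. Set

$$r=\Big\lfloor\frac{\log n}{30\log d}\Big\rfloor\ge\frac{\log n}{60\log d},\qquad\epsilon_0=k^{-(r+1)/10}.$$

Since $(\log n)^2\le d$, we have $T\le k^{r/20}\le e^d$ and $\epsilon_0\ge e^{-d}$.

Except with probability $2ne^{-B^2/2}$, all $|v_c|$ and $|\bar v_c|$ are at most $B^3$. Except with probability $T(2e^{-k/12}+e^{-B^2/2})$, every round has between $k/2$ and $3k/2$ participants and $|z_t|\le2B$. On these events $|\theta_{t+1}|\le(1-\frac1{2B})|\theta_t|+2B^3$, so the trajectory stays in the ball of radius $B^5$.

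Partition the clients into groups of size between $n^{1/4}$ and $3n^{1/4}$, and fix one group $\mathcal G$. We show that the transcript depends on its data almost only through a short summary.

*The other clients smooth the aggregate.* Given the data, let $\mu_\theta$ be the law of $\sum_{c\notin\mathcal G}\xi_c\Delta_c(\theta)+\sigma z$. By Lemma 8, except with probability $k^{-1/30}$ over the data outside $\mathcal G$, every $|\theta|\le B^5$ admits a decomposition

$$\mu_\theta=\mathcal N*\nu_\theta+e_\theta,\qquad\|\nu_\theta\|_1\le2,\quad\|e_\theta\|_1\le4^{-d}\le\epsilon_0.\tag{10}$$

Here $\mathcal N=N(0,\tau^2I)$ with $\tau\ge k^{0.37}$, and $\|\cdot\|_1$ is the total variation norm of a signed measure.

*The summary.* Let $X=\sum_{c\in\mathcal G}\xi_c[W_c,v_c]$, a $d\times(d+1)$ matrix. Let $M$ list the entries of $\mathbb E_\xi X^{\otimes i}$ for $1\le i\le r$, rounded to multiples of $n^{-2r}$. Give $M$ a special value if some $|v_c|$ in $\mathcal G$ exceeds $B^3$. There are at most $d^{3r}\le n^{1/10}$ entries, each of size at most $n^r$. Hence the entropy of $M$ is at most $n^{1/8}$.

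*Equal summaries give close transcripts.* The group contributes $h=X(\theta^T,1)^T$ to the aggregate. Its expected number of participants is at most $3kn^{-3/4}\le3k^{1/4}$. The Bernoulli moment bound gives $\mathbb E(|h|/\tau)^{r+1}\le\epsilon_0$.

An $i$-th derivative of the density $\mathcal N$, along one unit vector or along coordinate axes, has $L^1$ norm at most $\sqrt{i!}\,\tau^{-i}$. Taylor's formula gives

$$\Big\|\mathrm{Law}(h)*\mathcal N-\sum_{i=0}^r\frac{\mathbb E(-h\cdot\nabla)^i\mathcal N}{i!}\Big\|_1\le\epsilon_0.$$

For two group datasets with the same non-special summary, the Taylor sums differ by at most

$$n^{-2r}\sum_{i=1}^rd^i(dB^5+1)^i\le k^{-r}\le\epsilon_0.$$

By (10), the two laws of $Y_t$ given $\theta_t=\theta$ differ by at most $8\epsilon_0$ in $\|\cdot\|_1$. The two runs can therefore be coupled to agree until they leave the ball, except with probability $4T\epsilon_0\le4k^{-1/10}$.

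*Conclusion.* Choose one representative group dataset for each value of $M$. Generate $\Pi'$ from this representative and the true data outside $\mathcal G$. Adding up the errors above, the joint laws of the true data with $\Pi$ and with $\Pi'$ are within $d^{-2}$ in total variation. Independence and data processing give

$$\sum_{c\in\mathcal G}I(v_c;\Pi')\le H(M)\le n^{1/8}.$$

By Pinsker's and Jensen's inequalities, the distances in (9) average to at most $n^{-1/16}+2d^{-2}\le1/(2d)$ over $\mathcal G$. Averaging over the groups proves (9). $\square$

**Corollary 3.** *Fix $\beta\ge1$ and let $B=d^\beta$. Assume (A1) and (A2), with $d$ large, $B^C\le n\le e^{\sqrt d}$ for a large absolute constant $C$, $p_c=k/n$, $2\le k\le n/2$ and $\sigma\ge e^{-B}$. The number of rounds necessary and sufficient to list all local models within $1/B$, with probability $0.9$, is*

$$n^{\Theta(1+\log k/\log d)}.$$

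*The implied constants depend only on $\beta$.*

*Proof.* Theorem 1 with $s=O(\log n/\log d)$ gives the upper bound. If $k\ge B^C$, case 2 of Theorem 2 gives the lower bound. Otherwise $\log k/\log d\le C\beta$, and case 1 rules out $T\le\sqrt n$. $\square$

### 3.3 Gradient disaggregation for other losses

Identity (5) holds for any update rule that is deterministic given the data. If training converges, the cumulants at the limit can be estimated without any model of the losses.

**Theorem 4.** *Let client $c$ have loss $\mathcal L_c(\theta)=\ell_c(\theta)+g_c\cdot\theta/B$, with independent $g_c\sim N(0,I)$. Suppose that each $\ell_c$ is fixed, has a $B$-Lipschitz gradient and satisfies $|\nabla\ell_c(0)|\le B$, and that $n^{-1}\sum_c\ell_c$ is $B^{-1}$-strongly convex. Let $\theta^*$ minimize $\sum_c\mathcal L_c$. Run Algo. 1 with $\Delta_c=\nabla\mathcal L_c$, $|\theta_0|\le B$, $0\le\sigma\le B$, probabilities $p_c=p=k/n$ satisfying (A3), and the server rule*

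$$\theta_{t+1}=\theta_t-\gamma_tY_t/k,\qquad\gamma_t=2B/(t+8B^4).$$

*For $0<\varepsilon\le1$, an adversary who sees $T=(Bk)^{O(s)}/\varepsilon^4$ global models can list all gradients $\nabla\mathcal L_c(\theta^*)$, each up to sign and within $\varepsilon$, with probability $0.9$ and in $\mathrm{poly}(T)$ operations.*

*Proof.* Now let $v_c=\nabla\mathcal L_c(\theta^*)$. With probability $0.99$, all $|g_c|$, and hence $|\theta^*|$ and all $|v_c|$, are at most $B^{O(1)}$.

For $c'\ne c$, put $z=(g_c-g_{c'})/\sqrt2$. Condition on $g_c+g_{c'}$ and the remaining tilts. This fixes $\theta^*$ and every $v_{c''}$ with $c''\notin\{c,c'\}$, while $v_c=\bar v+z/(\sqrt2B)$ for a fixed $\bar v$. Lemma 5 gives a form of degree $2s$ that equals $1$ at $v_c$ and vanishes at these $v_{c''}$. Since (A3) forces $n\ge3$, we can multiply the forms obtained from two different choices of $c'$. Thus (I) holds, except with further probability $1/40$. Fix such data.

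Let $x_t=\mathbb E|\theta_t-\theta^*|^2$. Strong convexity and $\gamma_t\le1/(4B^3)$ give

$$x_{t+1}\le(1-2\gamma_t/B+4B^2\gamma_t^2)x_t+B^{O(1)}\gamma_t^2\le(1-\gamma_t/B)x_t+B^{O(1)}\gamma_t^2.$$

By induction, $x_t\le B^{O(1)}/(t+8B^4)$.

The vectors $Y_t^\circ=\sum_c\xi_{tc}v_c+\sigma z_t$ are i.i.d., and $\mathbb E|Y_t-Y_t^\circ|^2\le2k^2B^2x_t$. Over the last $\lceil\sqrt T\rceil$ rounds, Markov's inequality bounds every $|Y_t-Y_t^\circ|$ by $(Bk)^{O(1)}T^{-1/4}$, with probability $0.99$. Combining this with Chebyshev's inequality, with probability $0.97$ the empirical moments of these $Y_t$, up to order $J$, estimate those of $Y_t^\circ$ within $\Gamma^{O(1)}T^{-1/4}$. As in Step 2, we obtain the tensors $\sum_c\kappa_i(p)v_c^{\otimes i}$ with an error of the same form.

Apply Step 3 to these tensors. For each client, it yields estimates of $q_c$ and of the vectors $F_i=\kappa_i(p)G_i(v_c)q_c(v_c)^2v_c$. Choose the $i$ with the largest estimate, so that $|F_i|\ge\Gamma^{-O(1)}$ by (6). Then

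$$e=\frac{F_i}{|F_i|}=\pm\frac{v_c}{|v_c|},\qquad|v_c|^i=\frac{|F_i|}{|\kappa_i(p)G_i(e)|\,q_c(e)^2}.$$

All denominators, and $|v_c|^i$ itself, are at least $\Gamma^{-O(1)}$. The final error is therefore $\Gamma^{O(1)}T^{-1/4}\le\varepsilon$. The failure probabilities sum to less than $0.1$. $\square$

## 4 Conclusion

In the setting of Corollary 3, secure aggregation and secret sampling delay local model reconstruction but do not prevent it. The exponent of the delay is governed by $\log k/\log d$, so cohorts of size polynomial in the model dimension give only polynomial protection.

Sharp exponents, mini-batch updates and local models of non-quadratic losses remain open. So do cohorts of fixed size, where a new ambiguity appears. If exactly half of the clients are drawn uniformly, reflecting all update maps about their mean leaves the law of the transcript unchanged.

## A Proofs for Section 3

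**Lemma 5.** *Let $v=\bar v+\rho g$, where $g\sim N(0,I)$, $\rho\ge B^{-2}$, and $\bar v$ is fixed with $|\bar v|\le B^{O(1)}$. Fix a set $\mathcal F$ of fewer than $n$ points. With probability at least $1-1/(80n)$, we have $|v|\ge\rho/(s+1)$, and some form of degree $2s$, with coefficients at most $B^{O(s)}$, equals $1$ at $v$ and vanishes on $\mathcal F$.*

*Proof.* Let $h_l$ be the orthonormal Hermite polynomials. Following Sonin's classical argument, the identities $h_l'=\sqrt l\,h_{l-1}$ and $h_l''=xh_l'-lh_l$ give $(h_l^2+h_{l-1}^2)'=2xh_{l-1}^2$. So this sum of squares is smallest at $0$, and

$$h_{2l}(x)^2+h_{2l-1}(x)^2\ge h_{2l}(0)^2=4^{-l}\binom{2l}l,$$

where $h_{-1}=0$. The numbers on the right have generating function $(1-t)^{-1/2}$.

Let $\mathbf h(z)$ list the product Hermite polynomials of degree at most $2s$ in $d-1$ variables. Pairing indices in each coordinate shows that $|\mathbf h(z)|^2$ is at least the coefficient of $t^s$ in $(1-t)^{-(d-1)/2-1}$. By (2),

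$$|\mathbf h(z)|^2\ge200\,dn^2\quad\text{for every }z.$$

Fix a coordinate $i$ and condition on $v[i]$, which is almost surely nonzero. Let $z$ collect the other coordinates of $g$. Restriction to the hyperplane $x[i]=v[i]$ identifies forms of degree $2s$ with polynomials $a\cdot\mathbf h(z)$. The forms vanishing on $\mathcal F$ correspond to a subspace of coefficient vectors $a$ of codimension less than $n$. Let $P$ project onto its orthogonal complement.

Orthonormality gives $\mathbb E|P\mathbf h(z)|^2=\mathrm{rank}\,P<n$. So $|P\mathbf h(z)|^2\le100dn^2$, except with probability $1/(100dn)$. In that case $|(I-P)\mathbf h(z)|\ge1$, and the subspace contains some $a$ with $|a|\le1$ and $a\cdot\mathbf h(z)=1$.

Take a union bound over $i$. Except with further probability $(s+1)^{-d}\le1/(200dn^2)$, some coordinate has $|v[i]|\ge\rho/(s+1)$. Use this coordinate. A monomial $z^\alpha$ corresponds to the form

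$$\Big(\frac{x[i]}{v[i]}\Big)^{2s-|\alpha|}\prod_{l\ne i}\Big(\frac{x[l]-\bar v[l]\,x[i]/v[i]}{\rho}\Big)^{\alpha_l},$$

where $|\alpha|$ is its degree. Its coefficients are at most $B^{O(s)}$. The same bound holds for the number of monomials and for the coefficients of the Hermite polynomials. $\square$

**Lemma 6.** *Let $0<p<1$, $j\ge2$ and $\varrho=j+\pi+|\log\frac{1-p}p|$. Then*

$$\max_{j\le i\le2j-1}|\kappa_i(p)|\ge\frac{e^{-8\varrho}}{8j^2\varrho^{2j}}.$$

*Under (A3), with $j=8s+1$, this is at least $B^{-O(s)}$.*

*Proof.* Let $u_0(z)=1-p+pe^z$ and $f=u_0'/u_0=\sum_ia_iz^i$, so that $a_i=\kappa_{i+1}(p)/i!$. We have $f'-f+f^2=0$. Thus $a_0=p$, $a_1=p(1-p)$ and

$$(i+1)a_{i+1}=(1-2p)a_i-\sum_{l=1}^{i-1}a_la_{i-l}\qquad(i\ge1).$$

By induction, $|a_i|\le1$.

Put $\epsilon=\max_{j-1\le i\le2j-2}|a_i|$, $P=\sum_{i\le j-2}a_iz^i$ and $Q=P'-P+P^2$. Comparison with the equation for $f$ bounds each coefficient of $Q$ by $4j\epsilon$. Hence $|Q|\le\omega:=8j^2\varrho^{2j}\epsilon$ on the disc $|z|\le\varrho$. It suffices to show $\omega\ge e^{-8\varrho}$, and we may assume $\omega\le1$.

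Let $M$ be the maximum of $|P|$ on the disc. Bernstein's inequality gives $|P'|\le jM/\varrho\le M$ there. So $M^2\le2M+1$, and $M\le3$. The function $u(z)=\exp\int_0^zP$ therefore satisfies $e^{-3\varrho}\le|u|\le e^{3\varrho}$ on the disc. It solves $u''-u'=Qu$ with the same initial values as $u_0$, so

$$u(z)-u_0(z)=\int_0^z(e^{z-\zeta}-1)Q(\zeta)u(\zeta)\,d\zeta.$$

The disc contains the zero $\log\frac{1-p}p+\pi\sqrt{-1}$ of $u_0$. Evaluating there gives $e^{-3\varrho}\le2\varrho e^{4\varrho}\omega$, hence $\omega\ge e^{-8\varrho}$.

For the last claim, (A3) and $n\le d^s$ give $\varrho=O(s\log B)$. $\square$

**Lemma 7.** *Assume the hypotheses of Theorem 1. Outside an event of probability $0.01$ over the data, if $\max_c|v_c|\le B^{O(1)}$, then*

$$\mathbb E\big[\psi(\theta_{t+1})\psi(\theta_{t+1})^T\mid\text{data},\ \theta_t=\theta\big]\succeq\Gamma^{-O(1)}I\qquad\text{for all }|\theta|\le R.$$

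*Proof.* Write $\theta'=\theta+\sum_c\xi_ca_c-\sigma z/k$ for the next model, with $a_c=-\Delta_c(\theta)/k$. Let $f$ be a polynomial of degree at most $J$ with unit coefficient vector. We must show $\mathbb Ef(\theta')^2\ge\Gamma^{-O(1)}$.

Choose $\Lambda=(Bk)^{O(1)}$ larger than $1$, $10\max_c|a_c|$ and $3(\mathbb E|\theta'|^J)^{1/J}$. On polynomials of degree at most $J$, define

$$\|h\|^2=\sum_{l=0}^J\Lambda^{2l}|\nabla^lh(0)|^2.$$

The operator $a\cdot\nabla$ has norm at most $|a|/\Lambda$, and

$$\sum_{i=1}^d\|\partial_ih\|^2=\Lambda^{-2}\big(\|h\|^2-h(0)^2\big).\tag{11}$$

Translation by $a$ is $\tau_a=\exp(a\cdot\nabla)$, so $\|\mathbb E\tau_{\theta'}-I\|\le\sum_{l\ge1}3^{-l}=1/2$. Thus $\bar f=\mathbb E\tau_{\theta'}f$ satisfies $\|\bar f\|\ge\|f\|/2\ge1/2$.

*Suppose $\sigma\ge1/B$.* Bessel's inequality for the Hermite polynomials in $z$ gives

$$\mathbb Ef(\theta')^2\ge\sum_{l=0}^J\frac{(\sigma/k)^{2l}}{l!}|\nabla^l\bar f(0)|^2\ge\Gamma^{-O(1)}.$$

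*Suppose $n\ge Csd\log B$.* Split the clients into groups $\mathcal G_1,\dots,\mathcal G_J$, each of size at least $n/(2J)$. For fixed $\theta$ and a fixed unit vector $u$, the variables $u\cdot\Delta_c(\theta)$ are independent Gaussians of variance at least $\rho^2$. By Hoeffding's inequality, at least half of those in $\mathcal G_l$ exceed $\rho/4$ in absolute value, except with probability $e^{-0.18|\mathcal G_l|}$.

Take a union bound over the groups and over a net of $B^{O(d)}$ pairs $(u,\theta)$. With probability $0.99$, the property then holds with threshold $\rho/8$ for all unit $u$ and all $|\theta|\le R$. By (A3),

$$\sum_{c\in\mathcal G_l}p_c(1-p_c)\,a_ca_c^T\succeq(Bk)^{-O(1)}I.\tag{12}$$

Define the commuting operators

$$D_c=\sqrt{p_c(1-p_c)}\,(\tau_{a_c}-I)\big(I+p_c(\tau_{a_c}-I)\big)^{-1}.$$

Since $|a_c|/\Lambda\le1/10$, we can write $D_c=\sqrt{p_c(1-p_c)}\,U_c\,(a_c\cdot\nabla)$, where $U_c$ is a power series in $a_c\cdot\nabla$ with $\|U_c-I\|\le1/2$. In particular, $D_c$ lowers degrees. By (11) and (12), there is $1\le\Lambda'\le(Bk)^{O(1)}$ such that, for all $h$ and $l$,

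$$\|h\|^2\le h(0)^2+\Lambda'\sum_{c\in\mathcal G_l}\|D_ch\|^2.$$

Applying this successively with $l=1,\dots,J$ gives

$$\|\bar f\|^2\le\Lambda'^J\sum_{l=0}^J\ \sum_{c_1\in\mathcal G_1,\dots,c_l\in\mathcal G_l}(D_{c_1}\cdots D_{c_l}\bar f)(0)^2.$$

Let $e_c=(\xi_c-p_c)/\sqrt{p_c(1-p_c)}$. Independence of the $\xi_c$ gives

$$(D_{c_1}\cdots D_{c_l}\bar f)(0)=\mathbb E[f(\theta')e_{c_1}\cdots e_{c_l}].$$

The products $e_{c_1}\cdots e_{c_l}$ are orthonormal. Bessel's inequality yields $1/4\le\Lambda'^J\,\mathbb Ef(\theta')^2$. $\square$

**Lemma 8.** *In case 2 of Theorem 2, fix vectors $\bar v_c$ of norm at most $B^3$ for $c\notin\mathcal G$. With probability at least $1-k^{-1/30}$ over the $g_c$, decomposition (10) holds for all $|\theta|\le B^5$.*

*Proof.* Split the clients outside $\mathcal G$ into $L=2d$ blocks, each of size at least $n/(2L)$. Give each block an independent share $N(0,\sigma^2I/L)$ of the noise. Then $\mu_\theta=\mu_1*\dots*\mu_L$, where $\mu_l$ is the law of the contribution of block $l$. Put

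$$b=\lceil k^{3/4}\rceil,\qquad\tau^2=\rho^2b+\sigma^2/L\ge k^{0.74}.$$

It suffices to write $\mu_l=\mathcal N*\nu_l+e_l$ with a probability measure $\nu_l$ and $\|e_l\|_1\le1/2$. Indeed, (10) then follows from

$$\mu_\theta=\mathcal N*\sum_{l=1}^Le_1*\dots*e_{l-1}*\nu_l*\mu_{l+1}*\dots*\mu_L\ +\ e_1*\dots*e_L.$$

Fix a block. With probability $0.99$, at least $b$ and at most three quarters of its clients participate. Condition on this event. Choose a uniform $b$-subset $S$ of the participants, and let $S_1$ be the remaining participants. Given $S_1$, the set $S$ is a uniform $b$-subset of a pool of at least $n/(8L)$ clients.

Let $U$ be $\sum_{c\in S}[W_c,\bar v_c]$, with entries rounded to multiples of $e^{-3B}$. It takes at most $e^{B^4}$ values and does not depend on $g=(g_c)$. Let $V=\rho\sum_{c\in S}g_c+\sigma z/\sqrt L$. By (3), the block contributes

$$\sum_{c\in S_1}\Delta_c(\theta)+U(\theta^T,1)^T+V,$$

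up to a rounding error of norm at most $B^{O(1)}e^{-3B}$. Since $\sigma\ge e^{-B}$, this error changes the law by at most $0.01$ in $\|\cdot\|_1$. Given $g$ and $S_1$, define

$$\omega(g,S_1)=\|\mathrm{Law}(U,V)-\mathrm{Law}(U)\otimes\mathcal N\|_1.$$

This quantity does not depend on $\theta$. For every $|\theta|\le B^5$ we obtain a decomposition with $\|e_l\|_1\le0.03+\mathbb E_{S_1}\omega$.

It remains to bound $\mathbb E_g\omega$ for fixed $S_1$. Values of $U$ with probability below $e^{-B^4}/k$ contribute at most $2/k$. For any other value $u$, draw $S$ and $S'$ independently given $U=u$, and put $\varrho=\rho^2|S\cap S'|/\tau^2$.

Let $\varphi$ be the standard Gaussian density, and $\varphi_\varrho$ the bivariate one with correlation $\varrho$. Then $\int\varphi_\varrho(x,x)/\varphi(x)\,dx=(1-\varrho)^{-1}$. Applying this in each coordinate gives

$$1+\mathbb E_g\,\chi^2\big(\mathrm{Law}(V\mid U=u,g)\,\|\,\mathcal N\big)=\mathbb E_{S,S'}(1-\varrho)^{-d}.$$

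Let $a=\lceil k^{5/8}\rceil$. Conditioning on $U=u$ multiplies probabilities by at most $ke^{B^4}$, so

$$\Pr(|S\cap S'|\ge a)\le ke^{B^4}\binom ba\Big(\frac{8Lb}n\Big)^a\le ke^{B^4}\Big(\frac{8eLb^2}{na}\Big)^a\le ke^{B^4-a}.$$

We always have $(1-\varrho)^{-d}\le(L\tau^2/\sigma^2)^d\le e^{B^3}$. When $|S\cap S'|<a$, we have $\varrho\le k^{-1/8}$. The expected $\chi^2$ divergence is therefore at most

$$4dk^{-1/8}+ke^{B^4+B^3-a}\le k^{-1/9}.$$

By Cauchy–Schwarz, $\mathbb E_g\omega\le2/k+k^{-1/18}\le k^{-1/20}$. Markov's inequality and a union bound give $\mathbb E_{S_1}\omega\le0.4$ in all $L$ blocks, except with probability $2.5Lk^{-1/20}\le k^{-1/30}$. $\square$
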